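# HADAMARD WELL-POSEDNESS AND STABILITY OF LINEAR SEMI-INFINITE PROGRAMS WITH UNBOUNDED OPTIMAL SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable linear semi-infinite programs under uniform perturbations of all the coefficients. The index set is arbitrary, and neither the coefficients nor the optimal set need be bounded. We characterize Hadamard well-posedness and the upper semicontinuity of the optimal set mapping in terms of the nominal data. Cánovas, López, Parra, and Todorov obtained such characterizations for bounded optimal sets. Under the strong Slater condition, we also compute the lower limit of the finite perturbed optimal values, and we characterize the pointwise Hölder continuity and the local Lipschitz continuity of the optimal value relative to the bounded problems. The main tool is a family of programs in which the nearly active inequalities are reversed. If the coefficients are bounded and the optimal set is not, one such program suffices: the problem is well posed exactly when the strong Slater condition holds and its optimal value equals the supremum of the objective subject to all the reversed inequalities.

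## 1. Introduction

Let $T$ be an arbitrary nonempty set. We deal with the linear semi-infinite programming (LSIP) problem in $\mathbb R^n$

$$\pi:\quad \operatorname{Inf}\{c'x\mid a_t'x\ge b_t,\ t\in T\},$$

written $\pi=(c,\sigma)$, where $c\neq0_n$ and $\sigma$ is the constraint system. The space $\Pi$ of these problems carries the extended distance

$$\delta(\pi_1,\pi):=\max\Big\{\|c^1-c\|_\infty,\ \sup_{t\in T}\|(a^1_t,b^1_t)-(a_t,b_t)\|_\infty\Big\}.$$

The feasible set, optimal set, and optimal value of $\pi$ are $F=\mathcal F(\pi)$, $F^*=\mathcal F^*(\pi)$, and $v=\vartheta(\pi)$. Those of $\pi_1$ are $F_1$, $F_1^*$, and $v_1$. We write $\Pi_s$ for the set of solvable problems, $\Pi_b$ for the set of bounded problems (those with finite value), and $\vartheta_b$ for the restriction of $\vartheta$ to $\Pi_b$.

Our starting point is the work of Cánovas, López, Parra, and Todorov [3], which extends results of Brosowski [1] and Fischer [8] on continuous problems. When $F^*$ is nonempty and bounded, [3, Thms. 4.3 and 5.1] characterize Hadamard well-posedness and the upper semicontinuity of $\mathcal F^*$, and [3, Thm. 4.2] shows that the strong Slater condition makes $\vartheta$ Lipschitz around $\pi$. When $F^*$ is unbounded, well-posedness is reduced there to the strong Slater condition and the continuity of $\vartheta_b$, but no condition on the data is given for this continuity. Three cells of [3, Table 5.1] remain undecided, and ten examples show that all the remaining behaviors occur.

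Boundedness of the optimal set is also the hypothesis in Martin's semicontinuity theorem for ordinary linear programs [12]; other sufficient conditions are reviewed in [15]. It underlies the explicit Lipschitz constants of [6] and their application to robust optimization in [7]. The Lipschitz analysis of [9] allows unbounded optimal sets, but has finitely many constraints with fixed left-hand sides. Several notions of well-posedness are compared in [4], and the upper semicontinuity of $\mathcal F$ for unbounded $F$ is treated in [2]. We know of no earlier conditions on the data that decide the three cells.

This paper provides such conditions, with no restriction on $T$ or on the coefficients. Section 3 introduces the reversed programs. Section 4 contains the main result, Theorem 4.1, which compares their values with the perturbed optimal values under the strong Slater condition. Theorem 4.2 deduces the characterization of well-posedness, Theorem 4.3 gives closed formulas when the $a_t$ are bounded, and Theorem 4.4 replaces the boundedness of $F^*$ in the Lipschitz theorem of [3] by a necessary and sufficient condition. Section 5 treats $\mathcal F^*$. The examples in section 6 show that the values can converge arbitrarily slowly at a well-posed problem, and that well-posedness cannot be decided from $c$ and the convex hull of the coefficient vectors.

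## 2. Preliminaries

Points are measured by $|x|:=\|x\|_1$ and coefficient vectors by $\|a\|:=\|a\|_\infty$. We put $\langle x\rangle:=1+|x|$ and denote the slacks by $s_t(x):=a_t'x-b_t$. Thus

$$|s^1_t(x)-s_t(x)|\le\delta(\pi_1,\pi)\langle x\rangle. \tag{2.1}$$

The symbols $\operatorname{conv}$, $\operatorname{cone}$, $\operatorname{cl}$, $\operatorname{ri}$, and $O^+$ stand for the convex hull, the convex conical hull (which contains the origin), the closure, the relative interior, and the recession cone. The dual cone of $X$ is $X^o:=\{y\mid y'x\ge0,\ x\in X\}$. All sums over indices have finitely many nonzero terms, and $\sup\emptyset=-\infty$.

The *strong Slater (SS) condition* holds if $\inf_t s_t(x)>0$ for some $x$. A problem $\pi\in\Pi_s$ is *Hadamard well posed* (Hwp) if, whenever $x^*\in F^*$ and $\Pi_b\ni\pi_r\to\pi$, there are $x^r\in F_r$ with $x^r\to x^*$ and $(c^r)'x^r-v_r\to0$. The mapping $\mathcal F^*$ is *upper semicontinuous* (usc) at $\pi$ if each open set containing $F^*$ contains $F_1^*$ for all $\pi_1$ near $\pi$. It is *closed* at $\pi$ if $\pi_r\to\pi$ and $F_r^*\ni x^r\to x$ imply $x\in F^*$.

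THEOREM 2.1 ([3, Thms. 3.1, 4.3, and 5.1]). *Let $\pi\in\Pi_s$.*

i. *If the SS condition holds, $\pi$ is Hwp if and only if $\vartheta_b$ is continuous at $\pi$. If it fails, $\pi$ is Hwp if and only if $F$ is a singleton.*

ii. *$\mathcal F^*$ is closed at $\pi$ if and only if the SS condition holds or $F=F^*$. If $\mathcal F^*$ is usc at $\pi$, it is closed at $\pi$.*

We also need three classical facts.

(F1) *Alternative theorems* [10, Chaps. 3 and 4]. A system $\{g_i'y\le\beta_i,\ i\in I\}$ is inconsistent if and only if $(0_n,-1)\in\operatorname{cl}\operatorname{cone}\{(g_i,\beta_i),\ i\in I\}$. If it is consistent, then $a'y\le\beta$ is a consequence of it if and only if $(a,\beta)\in\operatorname{cl}\operatorname{cone}\{(g_i,\beta_i),\ i\in I;\ (0_n,1)\}$.

(F2) *Minimax* [14, Cor. 37.3.2]. For a nonempty closed convex set $Z$ and $\varepsilon>0$,

$$\inf_{z\in Z}\{c'z+\varepsilon|z|\}=\max_{\|a-c\|\le\varepsilon}\ \inf_{z\in Z}a'z .$$

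(F3) *Dependence on the cost* [14, Thms. 10.2 and 23.4, Cor. 23.5.3]. If $F_1\ne\emptyset$, the concave function $f(a):=\inf_{x\in F_1}a'x$ is continuous on each segment in its effective domain. Its supergradients at $a$ are the minimizers of $a'x$ on $F_1$, and they exist on the relative interior of that domain. Hence each bounded problem $(c^1,\sigma_1)$ is a limit of solvable problems $(c^r,\sigma_1)$ whose values tend to $v_1$.

## 3. Nearly active constraints and reversed programs

From now on $\pi\in\Pi_s$, and $x^*$ is a fixed point of $F^*$. Consider the convex set

$$D:=\{x\in\mathbb R^n\mid \inf_{t\in T}s_t(x)>-\infty\}.$$

By (2.1), all problems at finite distance from $\pi$ have the same set $D$, and it contains their feasible sets. For $x\in D$ and $\varepsilon>0$, define

$$N(x):=(D-x)^o,\qquad T_\varepsilon(x):=\{t\in T\mid s_t(x)\le\varepsilon\langle x\rangle\},$$

$$X_\varepsilon:=\{x\mid s_t(x)\ge-\varepsilon\langle x\rangle,\ t\in T;\ \ c'x\le v+\varepsilon\langle x\rangle\}.$$

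Note that $F^*\subset X_\varepsilon\subset D$. The joint use of nearly active indices and normals to $D$ comes from the subdifferential calculus of supremum functions [11]. Here the tolerance grows with $|x|$.

The *reversed program* at $x\in X_\varepsilon$ has feasible set and value

$$Y_\varepsilon(x):=\{y\mid a_t'y\le b_t,\ t\in T_\varepsilon(x);\ \ \nu'y\le\nu'x,\ \nu\in N(x)\},$$

$$w_\varepsilon(x):=\sup\{c'y-\varepsilon|y|\ :\ y\in Y_\varepsilon(x)\}.$$

We put

$$w(\varepsilon):=\inf_{x\in X_\varepsilon}w_\varepsilon(x).$$

These objects involve only the data of $\pi$. Both $w_\varepsilon(x)$ and $w(\varepsilon)$ are nonincreasing in $\varepsilon$.

The unit recession directions of $F^*$ form the set

$$U:=\{u\ :\ |u|=1;\ a_t'u\ge0,\ t\in T;\ c'u\le0\},$$

and $c'u=0$ on $U$. Dividing the inequalities that define $X_\varepsilon$ by $|x|$ gives

$$\varepsilon_r\to0,\quad x^r\in X_{\varepsilon_r},\quad |x^r|\to\infty,\quad x^r/|x^r|\to u\quad\Longrightarrow\quad u\in U. \tag{3.1}$$

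LEMMA 3.1. *Let $\delta(\pi_1,\pi)<\varepsilon$, $x\in F_1$, and $d\in\operatorname{cone}(D-x)$. For all small $h>0$, the point $x+hd$ satisfies every constraint of $\sigma_1$ with index outside $T_\varepsilon(x)$. This applies, in particular, to $d=d^0+\theta(z-x)$ with $d^0\in N(x)^o$, $z\in\operatorname{ri}D$, and $\theta>0$.*

*Proof.* After scaling, $x+d\in D$, so $s_t^1(x+d)$ is bounded below on $T$. Outside $T_\varepsilon(x)$ we have $s_t^1(x)\ge\varepsilon-\delta(\pi_1,\pi)>0$. The first claim follows from $s^1_t(x+hd)=(1-h)s^1_t(x)+hs^1_t(x+d)$.

For the second, $d^0$ lies in the closure of $\operatorname{cone}(D-x)$ and $\theta(z-x)$ lies in its relative interior. Their sum therefore lies in this cone. □

*Conventions under the SS condition.* Moving a strong Slater point slightly toward $\operatorname{ri}D$, we fix $\bar x\in\operatorname{ri}D$ and $\rho>0$ with $s_t(\bar x)\ge2\rho$ for all $t$. Put $A:=(\|c\|+1)|\bar x|-v\ge0$. Every problem $\pi_1$ close enough to $\pi$ satisfies

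$$s_t^1(\bar x)\ge\rho\ \ (t\in T),\qquad \|c^1\|\le\|c\|+1,\qquad (c^1)'\bar x\le v+A.$$

Perturbations will always be small enough for these inequalities to hold and for the costs to be nonzero.

LEMMA 3.2. *Under the SS condition there is $k_0\ge1$ with the following property. Given $H>0$, for all small $\varepsilon>0$ and all $\pi_1$ with $\delta(\pi_1,\pi)\le\varepsilon$:*

i. *$c'x\ge v-k_0\varepsilon\langle x\rangle$ whenever $\inf_ts_t(x)\ge-\varepsilon\langle x\rangle$;*

ii. *$v_1\le v+k_0\varepsilon$;*

iii. *some $c^0$ with $\|c^0-c\|\le k_0\varepsilon$ satisfies $\vartheta(c^0,\sigma_1)\ge v-k_0\varepsilon$;*

iv. *if $-\infty<v_1<v-H$, there is $\pi_2\in\Pi_s$ with $\delta(\pi_2,\pi)\le2k_0\varepsilon$ and $v-H-1<v_2<v-H$.*

*Proof.* i. For $\theta=\varepsilon\langle x\rangle/\rho$, the point $(x+\theta\bar x)/(1+\theta)$ belongs to $F$. Hence $c'x\ge v-\theta A$.

ii. For $\theta=\varepsilon\langle x^*\rangle/\rho$, the point $(x^*+\theta\bar x)/(1+\theta)$ belongs to $F_1$. Hence $v_1\le v+\varepsilon|x^*|+\theta A$. We fix $k_0$ large enough for i and ii.

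iii. By i, $c'x+k_0\varepsilon|x|\ge v-k_0\varepsilon$ on $F_1$. Apply (F2).

iv. Let $k_0\varepsilon<H$. By iii and (F3), $\vartheta(\cdot,\sigma_1)$ takes a value strictly between $v-H-1$ and $v-H$ on the segment $[c^0,c^1]$. Approximate the corresponding problem by solvable ones, using (F3) again. □

We next make all the nearly active constraints active, by a rank-one correction of the kind used in backward error analysis [13]. Given $x\in X_\varepsilon$, choose $p$ with $\|p\|=1$ and $p'x=|x|$, and set

$$\tau_t:=\min\{s_t(x)/\langle x\rangle,\ \varepsilon\},\qquad \sigma_x:=\{(a_t-\tau_tp)'z\ge b_t+\tau_t,\ t\in T\}. \tag{3.2}$$

Then $|\tau_t|\le\varepsilon$, and $x$ solves $\sigma_x$, with equality for $t\in T_\varepsilon(x)$. Let

$$K_\varepsilon(x):=\operatorname{cl}\operatorname{cone}\{(a_t,b_t),\ t\in T_\varepsilon(x);\ (\nu,\nu'x),\ \nu\in N(x)\}.$$

LEMMA 3.3. *Assume the SS condition and let $x\in X_\varepsilon$.*

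i. *If $w_\varepsilon(x)=-\infty$, then $(0_n,-1)\in K_\varepsilon(x)$. If $\beta:=w_\varepsilon(x)$ is finite, then $(a,\beta)\in K_\varepsilon(x)$ for some $a$ with $\|a-c\|\le\varepsilon$.*

ii. *Let $(a,\beta)\in K_\varepsilon(x)$ and $\tau:=(a'x-\beta)/\langle x\rangle$. Then $x$ minimizes $(a-\tau p)'z$ subject to $\sigma_x$, the minimum is $\beta+\tau$, and*

$$\rho|\tau|\le\varepsilon(a'\bar x-\beta). \tag{3.3}$$

*Proof.* i. In the first case $Y_\varepsilon(x)=\emptyset$ and (F1) applies. In the second, (F2) applied to $-c$ gives $a$ with $\|a-c\|\le\varepsilon$ and $\sup\{a'y\mid y\in Y_\varepsilon(x)\}=\beta$. By (F1), $(a,\beta)=\lim_r(a^r,\beta_r+\mu_r)$ with $(a^r,\beta_r)\in K_\varepsilon(x)$ and $\mu_r\ge0$. Since $\beta_r\ge(a^r)'y$ for each $y\in Y_\varepsilon(x)$, we have $\liminf_r\beta_r\ge\beta$. So $\mu_r\to0$.

ii. The number $\tau$ is linear in $(a,\beta)$. Hence the pairs with the stated properties form a closed convex cone. This cone contains $(a_t,b_t)$ for $t\in T_\varepsilon(x)$, where $\tau=\tau_t$. It also contains $(\nu,\nu'x)$ for $\nu\in N(x)$, where $\tau=0$, because $\bar x$ and all solutions of $\sigma_x$ lie in $D$. □

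When the $a_t$ are bounded, distant points can be replaced by directions. For $u\in U$ and $\eta>0$, put

$$J_\eta(u):=\{t\in T\mid a_t'u\le\eta\}.$$

LEMMA 3.4. *Suppose that $\{a_t,\ t\in T\}$ is bounded. Then $D=\mathbb R^n$, and the following hold.*

i. *In the situation of (3.1), for each $\eta>0$ one has $T_{\varepsilon_r}(x^r)\subset J_\eta(u)$ for large $r$.*

ii. *If $u\in U$, $z\in\mathbb R^n$, and $S\subset J_{\varepsilon/2}(u)$ is finite, then $z+ru\in X_\varepsilon$ and $S\subset T_\varepsilon(z+ru)$ for large $r$.*

iii. *$c\in\operatorname{cl}\operatorname{cone}\{a_t,\ t\in J_\eta(u)\}$ for all $u\in U$ and $\eta>0$.*

*Proof.* The inequality $s_t(x)\ge a_t'(x-x^*)$ gives $D=\mathbb R^n$. It also gives $a_t'(x^r-x^*)/\langle x^r\rangle\le\varepsilon_r$ on $T_{\varepsilon_r}(x^r)$, which proves i because $(x^r-x^*)/\langle x^r\rangle\to u$. Statement ii follows from $s_t(z+ru)=s_t(z)+ra_t'u$, $z\in D$, and $c'u=0$.

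If iii fails, some $d$ satisfies $c'd<0$ and $a_t'd\ge0$ on $J_\eta(u)$. For small $h>0$ we then have $u+hd\in O^+(F)$ and $c'(u+hd)<0$, although $v$ is finite. □

## 4. Optimal value function and Hadamard well-posedness

If $u\in U$, the problem $(c-hu,\sigma)$ is unbounded for each $h>0$. This is why, as in [3], we work with $\vartheta_b$. Define

$$m(\varepsilon):=\inf\{v_1\mid\pi_1\in\Pi_b,\ \delta(\pi_1,\pi)\le\varepsilon\},\qquad \underline v:=\lim_{\varepsilon\downarrow0}m(\varepsilon).$$

Thus $\underline v\in[-\infty,v]$ is the lower limit of $\vartheta_b$ at $\pi$.

THEOREM 4.1. *Let $\pi\in\Pi_s$ satisfy the SS condition. For every $H>0$ there is $k\geq1$ such that, for all small $\varepsilon>0$,*

$$w(k\varepsilon)\le\max\{m(\varepsilon),\,v-H\}+k\varepsilon, \tag{4.1}$$

$$m(k\varepsilon)\le\max\{w(\varepsilon),\,v-H\}+k\varepsilon. \tag{4.2}$$

*Consequently,*

$$\underline v=\lim_{\varepsilon\downarrow0}\ \inf_{x\in X_\varepsilon}\ \sup_{y\in Y_\varepsilon(x)}\{c'y-\varepsilon|y|\}.$$

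*Proof.* Each inequality persists when $k$ increases, so we may prove them with different constants. The last formula follows by letting $\varepsilon\downarrow0$ and then $H\to\infty$.

We begin with (4.1). Suppose that $\pi_1$ is close to $\pi$, $\delta(\pi_1,\pi)<\varepsilon$, $x\in F_1^*$, and $\alpha\ge0$. We claim that

$$\left.\begin{array}{l}x-y\in N(x)^o,\\ s_t^1(y)\le\alpha,\ \ t\in T_\varepsilon(x)\end{array}\right\}\ \Longrightarrow\ (c^1)'y\le v_1+\frac{\alpha}{\rho}\big((c^1)'\bar x-v_1\big). \tag{4.3}$$

Take $\theta>\alpha/\rho$ and $d:=x-y+\theta(\bar x-x)$. For $t\in T_\varepsilon(x)$,

$$(a_t^1)'d=(1-\theta)s_t^1(x)-s_t^1(y)+\theta s^1_t(\bar x)\ge-\theta s_t^1(x).$$

Together with Lemma 3.1, this gives $x+hd\in F_1$ for small $h>0$. Hence $(c^1)'d\ge0$, and letting $\theta\downarrow\alpha/\rho$ proves (4.3).

Put $\Lambda:=(A+H+1)/\rho$ and $k_1:=k_0+\Lambda+1$. Let $\eta>0$ be small, and suppose that $\delta(\pi_1,\pi)\le\eta$, $v_1\ge v-H-1$, and $x\in F_1^*$. Then

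$$x\in X_{k_1\eta}\qquad\text{and}\qquad w_{k_1\eta}(x)\le v_1+k_1\eta. \tag{4.4}$$

The first assertion follows from (2.1) and Lemma 3.2 ii. For the second, apply (4.3) with tolerance $k_1\eta$ to $y\in Y_{k_1\eta}(x)$, taking $\alpha=\eta\langle y\rangle$. The result is $c'y-\eta|y|\le v_1+\Lambda\eta\langle y\rangle$, as required.

Now let $\pi_1\in\Pi_b$ with $\delta(\pi_1,\pi)\le\varepsilon$, and put $\eta:=2k_0\varepsilon$. If $v_1\ge v-H$, apply (4.4) to the solvable approximations in (F3). Otherwise, apply it to the problem in Lemma 3.2 iv. In both cases $w(k_1\eta)\le\max\{v_1,v-H\}+k_1\eta$, which proves (4.1).

We turn to (4.2). Since $m\le v$, it suffices to show that

$$m(k\varepsilon)\le\max\{w_\varepsilon(x),v-H\}+k\varepsilon$$

for every $x\in X_\varepsilon$ with $w_\varepsilon(x)<v$. We take

$$L:=k_0+1+(2A+4H)/\rho,\qquad k:=k_0+L.$$

Let $P$ be the convex cone of costs that are bounded below subject to $\sigma_x$. By Lemma 3.2 iii, it contains some $c^0$ with $\|c^0-c\|\le k_0\varepsilon$. If $\beta=w_\varepsilon(x)$ is finite, take $a$ and $\tau$ from Lemma 3.3. By Lemma 3.2 i,

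$$a'x\ge v-(k_0+1)\varepsilon\langle x\rangle, \tag{4.5}$$

so $\beta<v$ implies $\tau\ge-(k_0+1)\varepsilon$. There are three cases.

(a) *$\beta$ is finite and $\tau\le L\varepsilon$.* The problem $(a-\tau p,\sigma_x)$ is within $(1+L)\varepsilon$ of $\pi$ and has value $\beta+\tau\le\beta+L\varepsilon$. This settles the case.

(b) *$\beta$ is finite and $\tau>L\varepsilon$.* Put $\theta:=L\varepsilon/\tau$ and $\tilde c:=(1-\theta)c^0+\theta a$. Then

$$\tilde c-L\varepsilon p=(1-\theta)c^0+\theta(a-\tau p)\in P.$$

Substitute $\beta=a'x-\tau\langle x\rangle$ in (3.3), divide by $\tau$, and use (4.5):

$$\rho\le\frac{\varepsilon}{\tau}\big(A+(k_0+1)\varepsilon\langle x\rangle\big)+\varepsilon\langle x\rangle\le\frac\rho2+2\varepsilon\langle x\rangle.$$

Hence $\varepsilon\langle x\rangle\ge\rho/4$.

(c) *$w_\varepsilon(x)=-\infty$.* Lemma 3.3, applied to $(0_n,-1)$, gives $-p\in P$ and $\varepsilon\langle x\rangle\ge\rho$. Put $\tilde c:=c^0$. Again $\tilde c-L\varepsilon p\in P$.

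In cases (b) and (c), $\|\tilde c-c\|\le k_0\varepsilon$. The problem $(\tilde c-L\varepsilon p,\sigma_x)$ is therefore bounded and within $k\varepsilon$ of $\pi$. Since $x$ is feasible for it and $x\in X_\varepsilon$, its value is at most

$$(\tilde c-L\varepsilon p)'x\le v-(L-k_0-1)\varepsilon\langle x\rangle+L\varepsilon\le v-H+L\varepsilon.\qquad\square$$

THEOREM 4.2. *Let $\pi\in\Pi_s$.*

i. *$\pi$ is Hwp if and only if either $F$ is a singleton, or the SS condition holds and $\lim_{\varepsilon\downarrow0}w(\varepsilon)=v$.*

ii. *Assume the SS condition and let $0<q\le1$. There is $\kappa>0$ with $|v_1-v|\le\kappa\,\delta(\pi_1,\pi)^q$ for all $\pi_1\in\Pi_b$ near $\pi$ if and only if there is $\kappa_1>0$ with $w(\varepsilon)\ge v-\kappa_1\varepsilon^q$ for all small $\varepsilon>0$.*

*Proof.* Under the SS condition, Lemma 3.2 ii gives $v_1\le v+k_0\delta(\pi_1,\pi)$ near $\pi$. So $\vartheta_b$ is continuous at $\pi$ exactly when $\underline v=v$, and i follows from Theorems 2.1 and 4.1. Likewise, the first property in ii amounts to $v-m(\varepsilon)=O(\varepsilon^q)$. Inequalities (4.1) and (4.2), with $H=1$, transfer this bound between $m$ and $w$. □

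For $S\subset T$, define

$$v^-(S):=\sup\{c'y\mid a_t'y\le b_t,\ t\in S\}.$$

THEOREM 4.3. *Let $\pi\in\Pi_s$ satisfy the SS condition.*

i. *If $a_t'y\le b_t$ for all $t\in T$, then $w(\varepsilon)\ge c'y-\varepsilon|y|$. Hence $\underline v\ge v^-(T)$.*

ii. *If $F^*$ is unbounded and $\{a_t,\ t\in T\}$ is bounded, then*

$$\underline v=\inf_{u\in U}\ \sup_{\eta>0}\ v^-(J_\eta(u)).$$

iii. *If $F^*$ is unbounded and $\{(a_t,b_t),\ t\in T\}$ is bounded, then $\underline v=v^-(T)$. In particular, $\pi$ is Hwp if and only if*

$$\inf\{c'x\mid a_t'x\ge b_t,\ t\in T\}=\sup\{c'y\mid a_t'y\le b_t,\ t\in T\}.$$

*Proof.* i. For $x\in X_\varepsilon$ we have $s_t(2x-y)\ge2s_t(x)$, so $2x-y\in D$. Thus $x-y\in N(x)^o$ and $y\in Y_\varepsilon(x)$.

ii. Call the right-hand side $\gamma$. Fix $u\in U$, $\varepsilon>0$, and a real number $\beta>v^-(J_{\varepsilon/2}(u))$. There are $\lambda_t\ge0$, supported on a finite set $S\subset J_{\varepsilon/2}(u)$, such that

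$$\Big\|\sum_t\lambda_ta_t-c\Big\|\le\varepsilon,\qquad\sum_t\lambda_tb_t\le\beta.$$

If the reversed system indexed by $J_{\varepsilon/2}(u)$ is consistent, this follows from (F1). If it is not, approximate $c$ by means of Lemma 3.4 iii, and add a combination that approximates a large multiple of $(0_n,-1)$.

By Lemma 3.4 ii, $S\subset T_\varepsilon(x)$ for some $x\in X_\varepsilon$. Every $y\in Y_\varepsilon(x)$ satisfies $c'y-\varepsilon|y|\le\sum_t\lambda_ta_t'y\le\beta$. Therefore $w(\varepsilon)\le v^-(J_{\varepsilon/2}(u))$, and $\underline v\le\gamma$.

Before proving the opposite inequality, note that $\gamma\le v$. Indeed, if $a_t'y\le b_t$ on $J_\eta(u)$, then $a_t'(x^*-y)\ge0$ there, and Lemma 3.4 iii gives $c'y\le v$.

Now take $\varepsilon_r\downarrow0$ and $x^r\in X_{\varepsilon_r}$ with $w_{\varepsilon_r}(x^r)\to\underline v$. If $\{x^r\}$ is unbounded, pass to a subsequence as in (3.1). By Lemma 3.4 i, each solution of the reversed system indexed by $J_\eta(u)$ belongs to $Y_{\varepsilon_r}(x^r)$ for large $r$. So $\underline v\ge v^-(J_\eta(u))$ for every $\eta$, and $\underline v\ge\gamma$.

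If $\{x^r\}$ is bounded, define, for large $r$,

$$\theta_r:=\frac{\varepsilon_r\langle x^r\rangle}{\rho-\varepsilon_r\langle x^r\rangle},\qquad y^r:=x^r+\theta_r(x^r-\bar x).$$

On $T_{\varepsilon_r}(x^r)$ we have $s_t(y^r)\le(1+\theta_r)\varepsilon_r\langle x^r\rangle-\theta_r\rho=0$, so $y^r\in Y_{\varepsilon_r}(x^r)$. Since $y^r-x^r\to0_n$, Lemma 3.2 i yields $\underline v\ge v\ge\gamma$.

iii. Suppose that $s_t(y)\le0$ on $J_\eta(u)$. As $\sup_ts_t(y)$ is finite, $s_t(y-hu)\le0$ on all of $T$ for large $h$. Moreover $c'(y-hu)=c'y$. Hence $v^-(J_\eta(u))=v^-(T)$ for all $u$ and $\eta$, and ii applies. □

If $T$ is a compact Hausdorff space and the coefficients are continuous in $t$, so are those of $\sigma_x$. The proof of Theorem 4.1 then shows that $\underline v$ is unchanged when only continuous perturbations are allowed.

For the Lipschitz property we need the following face of $D$ at $x\in D$:

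$$E(x):=\{y\in D\mid\nu'y=\nu'x,\ \nu\in N(x)\}.$$

THEOREM 4.4. *Let $\pi\in\Pi_s$ satisfy the SS condition. The following statements are equivalent:*

i. *there are $\eta,k>0$ such that $|v_1-v_2|\le k\,\delta(\pi_1,\pi_2)$ whenever $\pi_i\in\Pi_b$ and $\delta(\pi_i,\pi)<\eta$, $i=1,2$;*

ii. *there are $\eta,M>0$ such that every $\pi_1\in\Pi_b$ with $\delta(\pi_1,\pi)<\eta$ has an optimal solution $x$ with $|x|\le M$;*

iii. *there is $\varepsilon>0$ such that, for every $x\in X_\varepsilon$ with $|x|>1/\varepsilon$ and $w_\varepsilon(x)<+\infty$, and every $\xi\in\{-1,1\}^T$, some $y\in E(x)$ satisfies*

$$|y|\le1/\varepsilon,\qquad\xi_ts_t(y)\ge\varepsilon,\quad t\in T_\varepsilon(x). \tag{4.6}$$

*If $\{a_t,\ t\in T\}$ is bounded, they are also equivalent to:*

iv. *for each $u\in U$ there is $\eta>0$ such that the family $(a_t)_{t\in J_\eta(u)}$ is linearly independent.*

*Proof.* i ⇒ ii. For $\pi_1$ as in i, the function $f$ of (F3) satisfies $f(a)\le v_1+k\|a-c^1\|$ near $c^1$, and hence everywhere by concavity. Separating the hypograph of $f$ from the epigraph of this majorant gives a supergradient $x$ at $c^1$ with $|x|\le k$. By (F3), $x\in F_1^*$.

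ii ⇒ i. Take $x\in F_2^*$ with $|x|\le M$, and put $\theta:=(1+M)\delta(\pi_1,\pi_2)/\rho$. Then $(x+\theta\bar x)/(1+\theta)\in F_1$, so

$$v_1\le v_2+M\delta(\pi_1,\pi_2)+\theta(\|c\|+1)(M+|\bar x|).$$

Now interchange the two problems.

ii ⇒ iii. Since i holds, Theorem 4.1 gives $w(\varepsilon)\ge v-1$ for small $\varepsilon$. Fix $0<\kappa<\min\{1,\eta\}$, and let $x$ and $\xi$ be as in iii. The smallness required of $\varepsilon$ below does not depend on $x$ or $\xi$.

The value $w_\varepsilon(x)$ is finite. By Lemma 3.3 i, there are $\lambda_t\ge0$, supported in $T_\varepsilon(x)$, and $\nu\in N(x)$ with

$$\Big\|\sum_t\lambda_ta_t+\nu-c\Big\|\le2\varepsilon,\qquad\sum_t\lambda_tb_t+\nu'x\ge v-2.$$

Evaluating at $\bar x$ gives $\sum_t\lambda_t\le\Lambda_1:=(A+2)/\rho$. With $p$ as in (3.2), define $\sigma_1$ by

$$a_t^1:=a_t-\frac{s_t(x)-\kappa\xi_t}{|x|}\,p,\qquad b_t^1:=b_t+\kappa\xi_t,\qquad t\in T_\varepsilon(x),$$

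leaving the other constraints unchanged. Then $\|a_t^1-a_t\|\le3\varepsilon$, $x\in F_1$, and $s^1_t(x)=0$ on $T_\varepsilon(x)$.

The cone $Q:=\operatorname{cone}\{a_t^1,\ t\in T_\varepsilon(x)\}+N(x)$ contains a point within $(2+3\Lambda_1)\varepsilon$ of $c$. Choose $c^1\in\operatorname{ri}Q$ within $(3+3\Lambda_1)\varepsilon$ of $c$. For $\pi_1:=(c^1,\sigma_1)$ we have $x\in F_1^*$ and $\delta(\pi_1,\pi)<\eta$. So there is $y\in F_1^*$ with $|y|\le M$.

The linear function $a\mapsto a'(y-x)$ is nonnegative on $Q$ and vanishes at $c^1\in\operatorname{ri}Q$. It therefore vanishes on $Q$. Thus $y\in E(x)$ and $s_t^1(y)=0$ on $T_\varepsilon(x)$, whence $\xi_ts_t(y)\ge\kappa-3\varepsilon M$ there. This gives (4.6) for small $\varepsilon$.

iii ⇒ ii. First observe that, if (4.6) is solvable for all $\xi$, then $(a_t)_{t\in T_\varepsilon(x)}$ is linearly independent. Indeed, a nontrivial relation $\sum_t\mu_ta_t=0_n$ would make $\sum_t\mu_ts_t(\cdot)$ constant, whereas by (4.6) this function takes both signs. In particular, $T_\varepsilon(x)$ is finite.

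Put $M:=1/\varepsilon$, and fix $H>0$ with $v-H<-(\|c\|+1)M$. Let $k_1$ be the corresponding constant in (4.4). Take a small $\eta>0$ with $k_1\eta\le\varepsilon$ and $(1+M)\eta<\varepsilon$. Consider $\pi_1\in\Pi_s$ with $\delta(\pi_1,\pi)\le\eta$ and $v_1\ge v-H-1$, and let $x$ have least norm in $F_1^*$.

Suppose that $|x|>M$. By (4.4), condition iii applies to $x$, and the resulting points $y^\xi$ satisfy $\xi_ts_t^1(y^\xi)>0$ on $T_\varepsilon(x)$. The vectors $(s^1_t(y^\xi))_{t\in T_\varepsilon(x)}$ meet every open orthant, so by separation their convex hull contains the origin. Hence there is $y\in E(x)$ with $|y|\le M$ and $s_t^1(y)=0$ on $T_\varepsilon(x)$. (If $T_\varepsilon(x)=\emptyset$, any $y^\xi$ will do.)

By Lemma 3.1, $x+h(y-x)\in F_1$ for small $h>0$. By (4.3) with $\alpha=0$, we have $(c^1)'y\le v_1$. So $x+h(y-x)$ is optimal and has smaller norm than $x$, a contradiction.

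Thus $|x|\le M$, and consequently $v_1>v-H$. By Lemma 3.2 iv, no bounded problem sufficiently close to $\pi$ can have value below $v-H$. The solvable approximations of such a problem, given by (F3), therefore eventually have optimal solutions of norm at most $M$. Any cluster point of these solutions is optimal for it. This proves ii.

For the rest of the proof the $a_t$ are bounded, so $E(x)=\mathbb R^n$.

iii ⇒ iv. Let $u\in U$ and let $S\subset J_{\varepsilon/2}(u)$ be finite. By Lemma 3.4 iii, we may enlarge $S$ so that $\operatorname{cone}\{a_t,\ t\in S\}$ contains a point within $\varepsilon$ of $c$. For large $r$, the point $x:=x^*+ru$ satisfies $x\in X_\varepsilon$, $|x|>1/\varepsilon$, and $S\subset T_\varepsilon(x)$. The choice of $S$ gives $w_\varepsilon(x)<+\infty$. By the observation above, $(a_t)_{t\in S}$ is linearly independent.

iv ⇒ iii. Suppose that iii fails for $\varepsilon_r\downarrow0$ at points $x^r$, and pass to a subsequence as in (3.1). Take $\eta$ from iv. Each of the finitely many systems $\{s_t(y)=\xi_t,\ t\in J_\eta(u)\}$ has a solution. By Lemma 3.4 i, these fixed solutions satisfy (4.6) for $\varepsilon_r$ and $x^r$ when $r$ is large, a contradiction. □

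If $F^*$ is bounded, then $U=\emptyset$, and (3.1) shows that iii holds vacuously for small $\varepsilon$. All nearby problems are then solvable by [3, Thm. 3.1 and Lem. 4.1], so Theorem 4.4 contains [3, Thm. 4.2 iii]. The passage from bounds on optimal solutions to a Lipschitz constant, used in ii ⇒ i, follows [3] and [6].

## 5. Optimal set mapping

The set $\operatorname{conv}\{a_t,\ t\in T;\ -c\}$ is used in [5] to measure the distance to unsolvability. We need its local version

$$Z_\varepsilon(x):=\operatorname{conv}\{a_t,\ t\in T_\varepsilon(x);\ -c\}+N(x).$$

THEOREM 5.1. *Let $\pi\in\Pi_s$. Then $\mathcal F^*$ is usc at $\pi$ if and only if both of the following hold:*

i. *the SS condition is satisfied or $F=F^*$;*

ii. *there is $\varepsilon>0$ such that $\|e\|\ge\varepsilon$ whenever $x\in X_\varepsilon\setminus F^*$, $|x|>1/\varepsilon$, and $e\in Z_\varepsilon(x)$.*

*Proof.* Assume i and ii. Suppose that there are an open set $W\supset F^*$, problems $\pi_r\to\pi$, and points $x^r\in F_r^*\setminus W$. By Theorem 2.1, $\mathcal F^*$ is closed at $\pi$, so $|x^r|\to\infty$.

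For large $r$ we have $x^r\in X_\varepsilon$. The slack inequalities follow from (2.1). Under the SS condition, the cost inequality follows from Lemma 3.2 ii. If $F=F^*$, it holds because each cluster point of $x^r/|x^r|$ lies in $O^+(F)$ and is thus orthogonal to $c$.

Fix a large $r$, with $\delta(\pi_r,\pi)\le\varepsilon/2$, and write $x=x^r$. By ii and separation, there is $d^0$ with $|d^0|=1$ and $e'd^0\ge\varepsilon$ for all $e\in Z_\varepsilon(x)$. Consequently,

$$d^0\in N(x)^o,\qquad (c^r)'d^0\le-\varepsilon/2,\qquad (a_t^r)'d^0\ge\varepsilon/2,\quad t\in T_\varepsilon(x).$$

Take $z\in\operatorname{ri}D$. The numbers $(a_t^r)'(z-x)=s_t^r(z)-s_t^r(x)$ are bounded below on $T_\varepsilon(x)$. For small $\theta>0$, the vector $d:=d^0+\theta(z-x)$ therefore satisfies $(c^r)'d<0$ and $(a_t^r)'d\ge0$ on $T_\varepsilon(x)$. By Lemma 3.1, it is a feasible descent direction at $x\in F_r^*$, which is impossible.

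Conversely, let $\mathcal F^*$ be usc at $\pi$. Theorem 2.1 gives i. If ii fails, there are $\varepsilon_r\downarrow0$, with $\varepsilon_r<1$, and points $x^r\in X_{\varepsilon_r}\setminus F^*$ such that $|x^r|>1/\varepsilon_r$ and, omitting the index $r$,

$$\Big\|-\theta_0c+\sum_{t\in T_\varepsilon(x)}\theta_ta_t+\nu\Big\|<\varepsilon.$$

Here $\nu\in N(x)$, and the weights $\theta_0,\theta_t$ are nonnegative with total sum one. By (3.1), $c'x^r/|x^r|\to0$.

The vector $\hat c:=c-(c'x/|x|)p$ is orthogonal to $x$. Adding $\sqrt\varepsilon\,\hat c$ to every left-hand side vector of $\sigma_x$ thus leaves the slacks at $x$ unchanged. Call the resulting system $\sigma_r$, and put

$$\mu:=\theta_0+(1-\theta_0)\sqrt\varepsilon,\qquad c^r:=\frac1\mu\Big(\sum_t\theta_t(a_t-\tau_tp+\sqrt\varepsilon\,\hat c)+\nu\Big).$$

The cost $c^r$ is a nonnegative combination of active constraint vectors and an element of $N(x)$, so $x$ is optimal for $\pi_r:=(c^r,\sigma_r)$. Since $\mu\ge\sqrt\varepsilon$,

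$$\|c^r-c\|\le2\sqrt\varepsilon+|c'x|/|x|.$$

The constraint coefficients have moved by at most $\varepsilon+2\sqrt\varepsilon\|c\|$. Hence $\pi_r\to\pi$. The open set $\mathbb R^n\setminus\{x^1,x^2,\dots\}$ contains $F^*$ but none of the sets $F_r^*$, a contradiction. □

COROLLARY 5.2. *If $\pi\in\Pi_s$, $\{a_t,\ t\in T\}$ is bounded, and $F^*$ is unbounded, then $\mathcal F^*$ is not usc at $\pi$.*

*Proof.* Take $u\in U$, a point $z$ with $c'z\ne v$, and any $\varepsilon>0$. By Lemma 3.4, for large $r$ the point $x=z+ru$ lies in $X_\varepsilon\setminus F^*$, and $\|\sum_t\lambda_ta_t-c\|<\varepsilon$ for some $\lambda\ge0$ supported in $T_\varepsilon(x)$. Dividing by $1+\sum_t\lambda_t$ shows that condition ii fails. □

Table 5.1 collects the criteria.

TABLE 5.1. *Solvable problems with unbounded optimal set, under the SS condition.*

| Data | Hwp | $\vartheta_b$ Lipschitz around $\pi$ | $\mathcal F^*$ usc at $\pi$ |
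|---|---|---|---|
| Arbitrary | $\lim_{\varepsilon\downarrow0}w(\varepsilon)=v$ | Theorem 4.4 iii | Theorem 5.1 ii |
| $a_t$ bounded | $\sup_\eta v^-(J_\eta(u))=v$ for all $u\in U$ | Theorem 4.4 iv | Never |
| $(a_t,b_t)$ bounded | $v^-(T)=v$ | Theorem 4.4 iv | Never |

## 6. Examples

All the problems below are posed in $\mathbb R^2$, minimize $x_1$, and satisfy the SS condition. Each has $v=0$ and an unbounded optimal set.

EXAMPLE 6.1. *Unbounded coefficients.* The constraints of [3, Ex. 6.5] are

$$jx_1+x_2\ge-1,\qquad x_1+jx_2\ge-1,\qquad j=1,2,\dots.$$

The point $y=(0,-1)'$ solves the reversed system and has $c'y=0$. By Theorems 4.3 i and 4.2, the problem is Hwp.

In [3, Ex. 6.6] the constraint $-x_1\ge-1$ is added. Here $D=\mathbb R^2_+$. At $x=(0,r)'$ with $r$ large, the reversed program contains both $y_1\ge1$ and $y_1\le0$, the latter coming from $N(x)$. Hence $\underline v=-\infty$, and the problem is not Hwp.

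For small $\varepsilon$, each distant point $x\in X_\varepsilon\setminus F^*$ of this second problem is interior to $D$, and only the added constraint can be nearly active there. So $Z_\varepsilon(x)=\{(-1,0)'\}$, and $\mathcal F^*$ is usc. These conclusions agree with the direct analysis in [3].

EXAMPLE 6.2. *Arbitrarily slow convergence.* Let $\varphi$ be continuous and nondecreasing on $T=[0,1]$, with $\varphi(0)=0$, and consider

$$x_1+tx_2\ge-\varphi(t),\qquad t\in[0,1].$$

For each $\alpha>0$, the point $(-\alpha,-r)'$ solves the reversed system when $r$ is large. Thus $v^-(T)=0$ and the problem is Hwp.

For small $\varepsilon$, the index $t=\varepsilon/2$ belongs to $T_\varepsilon((0,r)')$ when $r$ is large. This gives $w(\varepsilon)\le-\varphi(\varepsilon/2)$. By (4.2), a suitable choice of $\varphi$ makes $m(\varepsilon)$ tend to $v$ as slowly as desired.

If $\varphi(t)=t^q$ with $0<q<1$, the point $(-\varepsilon^q,-\varepsilon^{q-1})'$ solves the reversed system. Hence

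$$-3\varepsilon^q\le w(\varepsilon)\le-(\varepsilon/2)^q,$$

and $q$ is the best exponent in Theorem 4.2 ii. If $\varphi=0$, that estimate holds with $q=1$. Nevertheless $\vartheta_b$ is not Lipschitz around $\pi$, because $J_\eta((0,1)')$ is infinite for every $\eta$.

EXAMPLE 6.3. *Well-posedness is not determined by the convex hull of the coefficients.* Consider

$$x_1\ge0,\qquad x_2\ge-j,\qquad j=0,1,2,\dots.$$

Then $U=\{u\}$ with $u=(0,1)'$, and for $\eta<1$ the set $J_\eta(u)$ contains only the first constraint. By Theorem 4.4, $\vartheta_b$ is Lipschitz around $\pi$, so $\pi$ is Hwp. Since $v^-(T)=-\infty$, the boundedness of the $b_t$ cannot be dropped from Theorem 4.3 iii.

Now append the inequalities

$$\Big(1-\frac1j\Big)x_1+\frac1j\,x_2\ge-1,\qquad j=1,2,\dots.$$

Each is a convex combination of $x_1\ge0$ and $x_2\ge-j$. The index set is still countably infinite, and $\operatorname{conv}\{(a_t,b_t),\ t\in T\}$ is unchanged. For $\eta<1$, the reversed system indexed by $J_\eta(u)$ now forces $y_1\le-1$, and $(-1,-1)'$ solves it. Theorem 4.3 ii gives $\underline v=-1$, so the enlarged problem is not Hwp.
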